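# A Sharp Dimension-Free Bound for Exact Termination of the Alternating Direction Augmented Lagrangian Method on Strictly Feasible Semidefinite Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case number of iterations that the alternating direction augmented Lagrangian (ADAL) method needs to solve a strictly feasible semidefinite feasibility problem exactly, in exact arithmetic. Let $\kappa\ge1$ bound the Frobenius distance from the initial point to a strictly feasible solution, divided by the smallest eigenvalue of that solution. With the standard initialization of an auxiliary scalar, the method terminates in $O(\kappa^4)$ iterations, whatever the matrix size and the number of constraints. The bound applies to the sum of squares (SOS) problem of every polynomial with a positive definite Gram matrix. It shows that the fast convergence conditions of Komeiji, Kim and Yamashita are always met within this many iterations. We also construct semidefinite feasibility problems that require $\Omega(\kappa^4)$ iterations, so the exponent is optimal for general semidefinite data.

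**Key words.** Sums of squares of polynomials, Semidefinite programs, Alternating direction augmented Lagrangian methods, Douglas–Rachford method, Finite termination.

**AMS Classification.** 90C22, 90C25, 90C60.

## 1 Introduction

Writing a polynomial as a sum of squares (SOS) amounts to finding a positive semidefinite Gram matrix in an affine subspace [11, 12]. The resulting semidefinite programs (SDPs) can have millions of constraints. They are therefore often solved by first-order methods such as the alternating direction augmented Lagrangian (ADAL) method [16].

Komeiji, Kim and Yamashita [9, Theorem 3.1] showed that the ADAL method can solve such a problem exactly; see also [10]. If iterations $k$ and $k+1$ satisfy three inequalities, then iteration $k+3$ is optimal. Their theorem does not say whether the inequalities will ever hold, or when. Their experiments suggest that the answer depends mainly on the size of the strictly feasible region.

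On feasibility problems the ADAL method is a form of the Douglas–Rachford method [7], which converges linearly under strict feasibility [14]. Local linear rates for conic programs with an objective are studied in [6]. Building on Spingarn [15], Bauschke, Dao, Noll and Phan [3] proved finite convergence under Slater's condition for an affine subspace and a locally polyhedral set, and for a hyperplane and an epigraph. Further cases appear in [2], and Peña, Vera and Zuluaga [13] treat the nonnegative orthant. These termination theorems do not cover the semidefinite cone with general linear constraints. Collard and Lindstrom [4] report apparent finite termination on a semidefinite example and note that they have no explanation for it. Finite termination is also known for a modified alternating projection method [1].

This paper has two main results. Let $n$ be the matrix size, let $\kappa$ be the condition measure in (5) below, and put $r=\min\{n,\lfloor4\kappa^2\rfloor\}$. First, under strict feasibility and the standard initialization (Assumption 2.1), the unmodified ADAL method satisfies the conditions of [9] and terminates within

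$$O\big(r^2+r\kappa\log(2\kappa)\big)=O(\kappa^4)$$

iterations. The constants are absolute, so in the bound $O(\kappa^4)$ the size of the problem enters only through $\kappa$. Second, there are strictly feasible problems with arbitrarily large $\kappa$ on which more than $\kappa^4/162$ iterations are needed. These problems have general constraint matrices, and we do not claim that they arise from polynomials.

As in [3, 15], we pair nonnegative combinations of dual iterates with primal iterates. The main new step concerns the spectrum of the limit. When the remaining dual iterates have a size deep inside a gap of that spectrum, their tail sums fall into a few nearly orthogonal families. Rank then limits how long this can continue.

Section 2 describes the problem and the method. Section 3 proves the upper bound, and Section 4 the lower bound. Section 5 treats trigonometric polynomials, and Section 6 lists the remaining questions.

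## 2 Preliminaries

### 2.1 SOS feasibility problems as SDPs

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $X\bullet Y=\operatorname{tr}(XY)$ and Frobenius norm $\|\cdot\|$. We often use that $X\bullet Y\ge0$ and $\|X\|\le\operatorname{tr}X$ for $X,Y\succeq O$. Given $A_1,\dots,A_m\in\mathbb S^n$, put $\mathcal A(X)=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*(y)=\sum_iy_iA_i$. Following [9], we attach an auxiliary scalar to the feasibility problem:

$$\min\ \hat x\quad\text{s.t.}\quad\mathcal A(X)=b,\quad X\succeq O,\quad\hat x\ge0.\tag{1}$$

Both SOS formulations in [9] have this form. In them, $\mathcal A(X)=b$ expresses an identity $p=u^TXu$ for a vector $u$ of basis functions, by matching either coefficients or sampled values. The KKT conditions of (1) are

$$\mathcal A(X)=b,\quad\mathcal A^*(y)+S=O,\quad XS=O,\quad X,S\succeq O,\quad\hat x=0,\quad\hat s=1.\tag{2}$$

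### 2.2 The ADAL method

Let $[W]_+$ be the projection of $W$ onto the positive semidefinite cone. For a fixed $\mu>0$, the ADAL method applied to (1) computes

$$\begin{aligned}
y^{k+1}&=-(\mathcal A\mathcal A^*)^{-1}\{\mu(\mathcal A(X_k)-b)+\mathcal A(S_k)\},\\
W_{k+1}&=-\mathcal A^*(y^{k+1})-\mu X_k,&w_{k+1}&=1-\mu\hat x_k,\\
S_{k+1}&=[W_{k+1}]_+,&\hat s_{k+1}&=\max\{w_{k+1},0\},\\
X_{k+1}&=(S_{k+1}-W_{k+1})/\mu,&\hat x_{k+1}&=(\hat s_{k+1}-w_{k+1})/\mu .
\end{aligned}\tag{3}$$

**Assumption 2.1.** The $A_i$ are linearly independent, and $\mathcal A(\bar X)=b$ for some $\bar X\succ O$. The initial point satisfies $X_0,S_0\succeq O$ and $0\le\hat x_0\le1/\mu$.

The first sentence is the standing assumption of [9]. The condition on $\hat x_0$ is the one used in [9, Corollary 3.2]. It gives $w_k\ge0$ and $\hat x_k=0$ for $k\ge1$, and $\hat s_k=1$ for $k\ge2$. A larger $\hat x_0$ would leave the matrix iterates unchanged, and the scalars would settle by iteration $\lceil\mu\hat x_0\rceil+1$.

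Let $k_*$ be the first $k\ge1$ at which the iterate satisfies (2). At such a point $S\bullet\bar X=-b^Ty=S\bullet X=0$, so $S=O$.

Let $Q=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}\mathcal A$ and $P=\mathrm{Id}-Q$ be the orthogonal projections onto the range of $\mathcal A^*$ and the kernel of $\mathcal A$. The conditions of [9, Theorem 3.1] are

$$w_{k+1}\ge0,\qquad W_{k+1}\preceq O,\qquad W_{k+1}\preceq QS_k.\tag{4}$$

### 2.3 The condition measure

Fix a strictly feasible $\bar X$ and put $\delta=\lambda_{\min}(\bar X)$. Let $\kappa\ge1$ be any number with

$$\big(\|X_0-\bar X\|^2+\mu^{-2}\|S_0\|^2\big)^{1/2}\le\kappa\delta.\tag{5}$$

Dividing $S_k$, $W_k$ and $y^k$ by $\mu$ reduces the matrix part of (3) to the case $\mu=1$, which we assume in the proofs. With $Z_k=-W_k$, the iteration becomes

$$Z_{k+1}-F=P(X_k-F)-QS_k\quad(k\ge0),\qquad X_k=[Z_k]_+,\quad S_k=[-Z_k]_+\quad(k\ge1),\tag{6}$$

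where $F$ is any solution of $\mathcal A(F)=b$. In particular, $Z_k=X_k-S_k$ and $X_kS_k=O$ for $k\ge1$.

## 3 Fast convergence under strict feasibility

**Theorem 3.1.** (Dimension-free termination) *Suppose that Assumption 2.1 and (5) hold, and let $r=\min\{n,\lfloor4\kappa^2\rfloor\}$. There is an index*

$$k_1\le1+(r+1)\big(32r+2+7200\,\kappa\log_2(2\kappa)\big)$$

*such that (4) holds for all $k\ge k_1$, and the iterates are constant and satisfy (2) for all $k\ge k_1+2$. In particular, $k_*\le C\kappa^4$ for an absolute constant $C$.*

We have not optimized the constants. Throughout this section, the hypotheses of the theorem are in force, and

$$K=2\kappa,\qquad M=K^{70}.$$

### 3.1 Tail sums of the dual iterates

**Lemma 3.2.** *The series $\sum_k\operatorname{tr}S_k$ converges, and $Z_k$ tends to a feasible matrix $X^*$. Put*

$$U_k=\sum_{j\ge k}S_j,\qquad\sigma_k=\operatorname{tr}U_k,\qquad\rho_k=\|Z_k-X^*\|.$$

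*Then $\sigma_k$ and $\rho_k$ are nonincreasing, $\sigma_1\le\kappa^2\delta/2$, and for $k\ge1$,*

$$Z_k-X^*=-PU_k-QS_{k-1},\tag{7}$$

$$X_k-X^*=-PU_{k+1}-Q(U_{k-1}-2U_k+U_{k+1}),\tag{8}$$

$$2U_k\bullet X^*\le\rho_k^2,\qquad\|X_k-X^*\|\le\rho_k\le\sigma_{k-1},\qquad\sigma_k\le K\rho_k.\tag{9}$$

*Moreover, $X^*$ has at most $r$ eigenvalues below $\delta/2$, counted with multiplicity.*

*Proof.* From (6) and $X_k\bullet S_k=0$ we obtain the usual Fejér identity

$$\|Z_k-F\|^2-\|Z_{k+1}-F\|^2=\|Q(X_k-F)\|^2+\|PS_k\|^2+2S_k\bullet F\qquad(k\ge1).\tag{10}$$

Take $F=\bar X$. By (5) and (6), $\|Z_1-\bar X\|\le\kappa\delta$. Hence $\|Z_k-\bar X\|\le\kappa\delta$ for all $k\ge1$, and $2\delta\sigma_1\le\kappa^2\delta^2$.

By (6), $P(Z_{k+1}-Z_k)=PS_k$ and $Q(Z_k-\bar X)=-QS_{k-1}$ for $k\ge1$. Thus $Z_k$ converges to a solution $X^*$ of $\mathcal A(X)=b$, and (7) holds. Since $S_k\to O$, we have $X^*\succeq O$. Adding $S_k$ to (7) gives (8).

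Next take $F=X^*$ in (10). This shows that $\rho_k$ is nonincreasing, and summation gives $2U_k\bullet X^*\le\rho_k^2$. The projection $[\cdot]_+$ is nonexpansive, so $\|X_k-X^*\|\le\rho_k$. By (7), $\rho_k\le\sigma_k+\operatorname{tr}S_{k-1}=\sigma_{k-1}$. Since $\|\bar X-X^*\|\le\kappa\delta$ and $\rho_k\le2\kappa\delta$,

$$\delta\sigma_k\le U_k\bullet\bar X=PU_k\bullet(\bar X-X^*)+U_k\bullet X^*\le\kappa\delta\rho_k+\rho_k^2/2\le K\delta\rho_k.$$

Finally, let $x_1,\dots,x_t$ be orthonormal eigenvectors of $X^*$ with eigenvalues below $\delta/2$. Then $x_i^T(\bar X-X^*)x_i\ge\delta/2$ for each $i$. Hence $t\delta^2/4\le\|\bar X-X^*\|^2\le\kappa^2\delta^2$, and $t\le r$. □

We also need linear convergence with explicit constants.

**Lemma 3.3.** *There is a positive integer $D\le3600K\log_2K$ such that $\sigma_{k+D}\le\sigma_k/M^2$ for all $k\ge0$.*

*Proof.* Let $j\ge a\ge1$. From $U_{j+1}\bullet X_j\ge0$ and (8),

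$$\|PU_{j+1}\|^2\le U_{j+1}\bullet X^*+QU_{j+1}\bullet(S_j-S_{j-1}).$$

By (7), the left side equals $\rho_{j+1}^2-\|QS_j\|^2$. Using (9), we get

$$\tfrac12\rho_{j+1}^2\le\|QS_j\|^2+QU_{j+1}\bullet(S_j-S_{j-1}).$$

We sum by parts over $j\ge a$. Since $\|QS_j\|\le\rho_{j+1}\le\rho_a$ for $j\ge a-1$,

$$\tfrac12\sum_{j>a}\rho_j^2\le\sum_{j\ge a}\big(\|QS_j\|^2+QS_{j+1}\bullet QS_j\big)-QU_{a+1}\bullet QS_{a-1}\le3\sigma_a\rho_a\le3K\rho_a^2.$$

For $T=\lceil24K\rceil\le25K$, monotonicity now gives $\rho_{a+T}\le\rho_a/2$. By (9), $\sigma_{k+1+iT}\le K2^{-i}\sigma_k$ for $i\ge0$. Take $D=1+T\lceil141\log_2K\rceil$. □

### 3.2 Crossing a gap in the spectrum

The next lemma bounds the time that $\sigma_k$ spends deep inside a gap in the spectrum of $X^*$. The bound does not depend on the width of the gap, and $\lambda'=0$ is allowed.

**Lemma 3.4.** *Let $0\le\lambda'<\lambda\le\delta/2$, and suppose that $X^*$ has no eigenvalue in $(\lambda',\lambda)$. Then at most $32r+2$ indices $k\ge1$ satisfy*

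$$M\lambda'<\sigma_k\le\lambda/M.\tag{11}$$

*Proof.* Put $L=32r+2$. If the claim fails, then by monotonicity (11) holds for $k=a,\dots,a+L$ with some $a\ge1$. Set

$$\varepsilon=\sigma_{a+L}/M,\qquad\ell=L+D,\qquad q=a+\ell.$$

Then $\lambda'<\varepsilon$, and $\sigma_q\le\varepsilon$ by Lemma 3.3. Since $r\le K^2$ and $K\ge2$, we have $\ell\le2^{12}K^2$. Therefore

$$72r\ell^4\le2^{55}K^{10}\le M.\tag{12}$$

*Step 1: compression to the small eigenspace.* Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $X^*$ with eigenvalues at most $\lambda'$. Its rank is at most $r$. Write $\tilde Y=\Pi Y\Pi$ and $\tau_k=\sigma_{k-1}/\lambda$.

For $j\ge1$, complementarity gives $X^*S_j=(X^*-X_j)S_j$. On the range of $I-\Pi$, the eigenvalues of $X^*$ are at least $\lambda$. Hence, by (9),

$$\lambda\|(I-\Pi)S_j\|\le\|X^*S_j\|\le\sigma_{j-1}\operatorname{tr}S_j,\qquad\lambda\operatorname{tr}\big((I-\Pi)S_j\big)\le X^*\bullet S_j\le\sigma_{j-1}\operatorname{tr}S_j.$$

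We use $S_j-\tilde S_j=(I-\Pi)S_j+\Pi S_j(I-\Pi)$ and sum over $j\ge k$. For $k>a$ we have $\tau_k\le1/M$, and so

$$\|U_k-\tilde U_k\|\le2\tau_k\sigma_k,\qquad\sigma_k/2\le\operatorname{tr}\tilde U_k\le\sigma_k.\tag{13}$$

If $Y=\tilde Y\succeq O$, then $Y\bullet X_j\ge0$ and $Y\bullet X^*\le\varepsilon\operatorname{tr}Y$. For such $Y$, (8) gives

$$Y\bullet\big(PU_{j+1}+Q(U_{j-1}-2U_j+U_{j+1})\big)\le\varepsilon\operatorname{tr}Y\qquad(j\ge1).\tag{14}$$

*Step 2: summation with linear weights.* Fix $k$ with $a<k\le a+L$, and put

$$B_k=\sum_{j=k+1}^q(j-k)U_{j+1}\succeq O.$$

The second differences telescope:

$$\sum_{j=k+1}^q(j-k)(U_{j-1}-2U_j+U_{j+1})=U_k-U_q-(q-k)S_q.$$

Here $\|U_q+(q-k)S_q\|\le(\ell+1)\varepsilon$. The weights $j-k$ sum to at most $\ell(\ell+1)/2\le\ell^2-\ell-1$. Summing (14) with these weights therefore yields

$$Y\bullet(PB_k+QU_k)\le\ell^2\varepsilon\operatorname{tr}Y.\tag{15}$$

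Choose $Y=\tilde B_k+\tilde U_k$, so that $\operatorname{tr}Y\le\ell^2\sigma_k$. Define $\Phi_k\ge0$ by

$$\Phi_k^2=Y\bullet(P\tilde B_k+Q\tilde U_k)=\|P\tilde B_k\|^2+\|Q\tilde U_k\|^2+\tilde B_k\bullet\tilde U_k.\tag{16}$$

All three terms on the right are nonnegative.

Let $E=B_k-\tilde B_k$ and $E'=U_k-\tilde U_k$. Both are orthogonal to $\tilde B_k$ and to $\tilde U_k$, so

$$Y\bullet(PE+QE')=PY\bullet(E-E')=(P\tilde B_k-Q\tilde U_k)\bullet(E-E').$$

The first factor on the right has norm at most $\Phi_k$. By (13) and monotonicity, $\|E\|+\|E'\|\le2\ell^2\tau_k\sigma_k$. Thus (15) gives $\Phi_k^2\le\ell^4\varepsilon\sigma_k+2\ell^2\tau_k\sigma_k\Phi_k$, and hence

$$\Phi_k\le3\ell^2\max\{\sqrt{\varepsilon\sigma_k},\ \tau_k\sigma_k\}.\tag{17}$$

*Step 3: near orthogonality.* Consider the $16r+1$ indices $a+2,a+4,\dots,a+L$. We say that $k$ is of the first type if $\tau_k\sigma_k\le\sqrt{\varepsilon\sigma_k}$, and of the second type otherwise. We claim that any two of these indices $j<k$ of the same type satisfy

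$$\tilde U_j\bullet\tilde U_k\le\frac{9\ell^4}{M}\,\sigma_j\sigma_k.\tag{18}$$

Suppose that both are of the first type. Since $j+2\le k\le q$, we have $\tilde U_k\preceq\tilde B_j$. By (16) and (17),

$$\tilde U_j\bullet\tilde U_k\le\Phi_j^2\le9\ell^4\varepsilon\sigma_j.$$

Now (18) follows from $\varepsilon\le\sigma_k/M$.

Suppose that both are of the second type. Then $\|Q\tilde U_k\|\le\Phi_k\le3\ell^2\tau_k\sigma_k$. Apply (14) at index $j-1$ with $Y=\tilde U_k$. Since $\|U_{j-2}-2U_{j-1}\|=\|S_{j-2}-U_{j-1}\|\le\sigma_{j-2}$, we obtain

$$\tilde U_j\bullet\tilde U_k=U_j\bullet\tilde U_k\le\varepsilon\sigma_k+3\ell^2\sigma_k\,\frac{\sigma_{k-1}\sigma_{j-2}}{\lambda}.$$

Here $\varepsilon\le\sigma_j/M$, $\sigma_{k-1}\le\sigma_j$ and $\sigma_{j-2}\le\lambda/M$. This proves (18) in the second case.

*Step 4: counting.* One of the two types contains $J\ge8r+1$ of the indices. Let $H$ be the sum of $\tilde U_k/\sigma_k$ over these indices. It has rank at most $r$, so $(\operatorname{tr}H)^2\le r\|H\|^2$. By (13), (18) and (12),

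$$\frac{J^2}{4r}\le\|H\|^2\le J+\frac{J^2}{8r}.$$

Hence $J\le8r$, a contradiction. □

### 3.3 Proof of Theorem 3.1

Let $\lambda_1>\dots>\lambda_t$ be the distinct eigenvalues of $X^*$ in $(0,\delta/2)$, so that $t\le r$. Put $\lambda_0=\delta/2$ and $\lambda_{t+1}=0$. By Lemma 3.2, $\sigma_1\le M\lambda_0$. Every positive $\sigma_k$ with $k\ge1$ therefore satisfies, for some $i\in\{0,\dots,t\}$,

$$\lambda_i/M<\sigma_k\le M\lambda_i\qquad\text{or}\qquad M\lambda_{i+1}<\sigma_k\le\lambda_i/M.$$

For each $i$, the first alternative holds for at most $D$ indices by Lemma 3.3. The second holds for at most $32r+2$ indices by Lemma 3.4. Hence $\sigma_{k_1}=0$ for some

$$1\le k_1\le1+(r+1)(32r+2+D).$$

For $k\ge k_1$ we then have $S_k=O$, and (9) gives $W_{k+1}=-X^*\preceq O$. This is (4). Also $X_{k+1}=X^*$ and $S_{k+1}=O$, so $y^{k+2}=0$ by (3). Thus the iterates are constant and satisfy (2) from iteration $k_1+2$ on. The last assertion follows from $r\le4\kappa^2$. □

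The matrices $A_i$ obtained by matching coefficients have disjoint supports, so they are linearly independent. Theorem 3.1 therefore applies to every polynomial that has a positive definite Gram matrix.

## 4 Worst-case instances

### 4.1 The fourth power is necessary

The term $r^2$ in Theorem 3.1 allows about $r$ iterations in each of about $r$ spectral gaps. We show that this many iterations can occur.

**Theorem 4.1.** (Sharpness) *For every integer $d\ge8$, there are a problem (1) with $n=4d$ and an initial point with the following properties. Assumption 2.1 and (5) hold with $\mu=1$ and $\kappa=3\sqrt d$, and*

$$S_k\ne O,\qquad\mathcal A(X_k)\ne b\qquad(1\le k\le d^2/2).$$

*In particular, $k_*>\kappa^4/162=n^2/32$.*

We first prescribe the dual iterates and then build constraints that produce them. Let $e_1,\dots,e_d,f_1,\dots,f_d$ be the standard basis of $\mathbb R^{2d}$. Order the pairs

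$$(g,h),\qquad1\le g\le d-1,\quad1\le h\le d+1-g,$$

lexicographically, and identify them with $j=0,\dots,N$, where $N=d(d+1)/2-2$. We call $g$ the *round* of $j$. For a small $\epsilon>0$, put

$$\beta_h=\epsilon^{3^h},\qquad\lambda_g=\beta_d^{3g}\qquad(1\le g,h\le d),\qquad\Lambda=\sum_{g=1}^d\lambda_gf_gf_g^T,\qquad\theta=\frac1{8N^3}.$$

For $j=(g,h)$, put

$$t_j=\beta_h,\qquad\nu_j=\lambda_gt_j,\qquad v_j=e_h+t_jf_g.$$

Then

$$\nu_{j+1}\le t_j^2\nu_j\qquad(0\le j<N).\tag{19}$$

Indeed, equality holds within a round, and at a change of round $\nu_{j+1}/\nu_j=\beta_d^3\beta_1/t_j\le\beta_d^2$.

In this subsection and Appendix A, the symbols $S_j$ and $U_j$ denote the prescribed matrices

$$S_j=\frac{\nu_{j+1}}{\theta t_j}v_jv_j^T\quad(0\le j<N),\qquad S_N=O,\qquad U_j=\sum_{l=j}^NS_l,\qquad U_{N+1}=O.$$

We also put $V_j=S_{j-1}-U_j$ for $1\le j\le N$. By (19), all these matrices tend to $O$ as $\epsilon\to0$.

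**Lemma 4.2.** *For all sufficiently small $\epsilon$, there is a self-adjoint linear map $G$ on $\mathbb S^{2d}$ with spectrum in $[0,\frac12]$ such that the matrices*

$$X_j=\Lambda-U_{j+1}-G(V_j)\qquad(1\le j\le N)$$

*satisfy $X_j\succeq O$ and $X_jv_j=0$. Moreover, $G(S_0),\dots,G(S_{N-1})$ are linearly independent.*

*Proof.* The construction is given in Appendix A. □

*Proof of Theorem 4.1.* We use the standard dilation of $G$ to a projection (see [5, 8]). Let $G'=(G-G^2)^{1/2}$. On block-diagonal matrices in $\mathbb S^{4d}$, define

$$Q\operatorname{Diag}(A,B)=\operatorname{Diag}\big(GA+G'B,\ G'A+(\mathrm{Id}-G)B\big),$$

and let $Q$ vanish on matrices whose two diagonal blocks are zero. Then $Q$ is self-adjoint and $Q^2=Q$. Let $A_1,\dots,A_m$ be a basis of its range, and put

$$F=\operatorname{Diag}(\Lambda,cI),\qquad c=1+\sqrt{2d},\qquad b=\mathcal A(F).$$

Write $\mathbf S_j=\operatorname{Diag}(S_j,O)$ and $\mathbf U_j=\operatorname{Diag}(U_j,O)$. For $1\le j\le N$, define

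$$\mathbf X_j=F-\mathbf U_{j+1}-Q(\mathbf S_{j-1}-\mathbf U_j)=\operatorname{Diag}\big(X_j,\ cI-G'(V_j)\big).$$

For small $\epsilon$, Lemma 4.2 gives $\mathbf X_j\succeq O$ and $\mathbf X_j\mathbf S_j=O$. For $1\le j<N$,

$$\mathbf X_{j+1}-\mathbf S_{j+1}-F=-P\mathbf U_{j+1}-Q\mathbf S_j=P(\mathbf X_j-F)-Q\mathbf S_j.$$

This is (6). Hence the ADAL method started at $(\mathbf X_1,\mathbf S_1)$ with $\hat x_0=0$ has $k$th iterate $(\mathbf X_{k+1},\mathbf S_{k+1})$ for $k<N$.

For $1\le j<N$ we have $\mathbf S_j\ne O$. Also $Q(\mathbf X_j-F)=Q(\mathbf S_j-\mathbf S_{j-1})$ has the nonzero first block $G(S_j)-G(S_{j-1})$, so $\mathcal A(\mathbf X_j)\ne b$. This covers all iterations $k\le N-2$, and $N-2\ge d^2/2$.

It remains to verify (5). Let

$$H=\operatorname{Diag}\big(I,\ -(\mathrm{Id}-G)^{-1}G'(I)\big).$$

Then $QH=O$. The map $(\mathrm{Id}-G)^{-1}G'$ has norm at most $1$, so each block of $H$ has norm at most $\sqrt{2d}$. Thus $\bar X=F+H$ is feasible, $\bar X\succeq I$, and $\|H\|\le2\sqrt d$. As $\epsilon\to0$, both $\mathbf X_1-F$ and $\mathbf S_1$ tend to $O$. So (5) holds with $\kappa=3\sqrt d$ for small $\epsilon$. □

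### 4.2 An illustrative example

For fixed $n$, Theorem 3.1 gives $k_*=O(\kappa\log(2\kappa))$. Linear growth in $\kappa$ is already necessary for $n=2$. Let $0<\varphi\le\pi/4$, take the single constraint

$$X_{11}\cos\varphi=(X_{22}-1)\sin\varphi,$$

and start from $X_0=S_0=O$. With $\bar X=\operatorname{Diag}(\tan\varphi,2)$, condition (5) holds for $\kappa=\sqrt5/\varphi$. Induction in (6) gives

$$Z_k=\operatorname{Diag}\big(-\cos^k\!\varphi\,\sin k\varphi,\ 1-\cos^k\!\varphi\,\cos k\varphi\big)\qquad(1\le k<\pi/\varphi).$$

Thus $S_k\ne O$ for these $k$, and $k_*\ge\pi/\varphi>\kappa$.

## 5 Sums of squares of trigonometric polynomials

In [9, Section 4], termination in two iterations is obtained after a sufficiently large constant is added to a trigonometric polynomial. Theorem 3.1 gives a bound for every strictly positive trigonometric polynomial, without such a shift.

Let $p$ be a univariate trigonometric polynomial of degree $n-1$, with constant term $p_0$ and minimum $p_{\min}$. The Dirichlet kernel formulation uses $A_i=v(t_i)v(t_i)^T$ and $b_i=p(t_i)$ at $2n-1$ equally spaced points, where $v(t)\in\mathbb R^n$ consists of translates of the Dirichlet kernel. We use three facts from [9, (22), Lemma 4.2 and Appendix A]:

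1. $v(t)^Tv(t)=1$ for all $t$.
2. Every nonnegative trigonometric polynomial of degree at most $n-1$ equals $v^TYv$ for some $Y\succeq O$ (see also [11]).
3. $\sum_iA_i=\frac{2n-1}{n}I$.

**Corollary 5.1.** *Suppose that $p_{\min}>0$, and put $\chi=p_0/p_{\min}$. Start the ADAL method for the Dirichlet kernel formulation at $X_0=\beta I$ with $\beta\ge0$, $S_0=O$ and $0\le\hat x_0\le1/\mu$. Then it finds an exact SOS representation of $p$ in $O(n^2\chi\log(2n\chi))$ iterations.*

*Proof.* Every trigonometric polynomial is a difference of two nonnegative ones of no larger degree. Fact 2 and interpolation show that $\mathcal A$ is onto, so the $A_i$ are linearly independent.

Write $p-p_{\min}=v^TYv$ with $Y\succeq O$. By Fact 1, $\bar X=p_{\min}I+Y$ is feasible, and $\delta\ge p_{\min}$. The mean of $p$ over the sample points is $p_0$, so Fact 3 gives $\|Y\|\le\operatorname{tr}Y=n(p_0-p_{\min})$.

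Fact 3 also gives $PI=O$. By (6), the matrices $Z_k$ do not depend on $\beta$, and we may take $\beta=p_{\min}$. Then (5) holds with $\kappa=n\chi$. Apply Theorem 3.1 with $r\le n$. □

## 6 Concluding remarks

Under Assumption 2.1, the conditions (4) need not be assumed, because the ADAL method always reaches them. Over all problems (1) and initial points satisfying Assumption 2.1 and (5), the worst-case termination time is $\Theta(\kappa^4)$.

Two questions remain. The instances of Section 4.1 have general constraint matrices, so a smaller exponent may hold for the particular matrices that arise from polynomials. The exact joint dependence on $n$ and $\kappa$ is also undetermined; for $n=2$, our bounds differ by a logarithmic factor.

The lower bound concerns exact termination. Its iterates are extremely close to a solution, so it does not indicate slow convergence to a practical tolerance.

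## Appendix A: Proof of Lemma 4.2

*Proof.* The integer $d$ is fixed, and all limits and $O(\cdot)$ terms refer to $\epsilon\to0$. We write $x\odot y=xy^T+yx^T$, and $\mathbf 1_{\mathcal C}$ for the indicator of a condition $\mathcal C$. We construct the $X_j$ first and then obtain $G$ by interpolation.

*Step 1: the form of $X_j$.* Let $j=(g,h)\ge1$ and $u_j=f_g-t_je_h$, so that $u_j\perp v_j$. For $l=(g',h')<j$, define

$$E_{jl}=\begin{cases}e_{h'}\odot f_{g'}&\text{if }g'\ne g\text{ and }h'\ne h,\\ e_{h'}\odot u_j&\text{if }g'=g,\\ -t_j^{-1}\,u_j\odot f_{g'}&\text{if }h'=h.\end{cases}$$

The matrix $E_{jl}$ differs from $e_{h'}\odot f_{g'}$ only in off-diagonal entries that join two $e$'s or two $f$'s. Therefore

$$v_i^TE_{jl}v_i=2t_l\mathbf 1_{i=l}\qquad(0\le i\le N).\tag{20}$$

With real numbers $a_{jl}$ to be chosen, set

$$X_j=\lambda_gu_ju_j^T+\sum_{g'\ne g}\lambda_{g'}f_{g'}f_{g'}^T+\nu_j\sum_{h'\ne h}\beta_{h'}e_{h'}e_{h'}^T-\nu_j\sum_{l<j}a_{jl}E_{jl}.\tag{21}$$

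Every term annihilates $v_j$, so $X_jv_j=0$. Put $Y_j=(\Lambda-U_{j+1}-X_j)/\nu_j$. Expanding the first term of (21) gives

$$Y_j=-\sum_{h'=1}^d\beta_{h'}e_{h'}e_{h'}^T+e_h\odot f_g+\sum_{l<j}a_{jl}E_{jl}-\frac{U_{j+1}}{\nu_j}.\tag{22}$$

We need $G(V_j)=\nu_jY_j$.

*Step 2: symmetry.* Set $a_{jl}=0$ for $l\ge j$. By (20) and (22),

$$c_{lj}:=\frac{v_l^TY_jv_l}{t_l}=-1+2\cdot\mathbf 1_{l=j}+2a_{jl}-\eta_{lj},\qquad\eta_{lj}=\frac{v_l^TU_{j+1}v_l}{t_l\nu_j}.$$

We have $(v_l^Tv_k)^2\le4t_l/t_k$ for all $l,k$. Indeed, if $l$ and $k$ have the same second coordinate, then $t_l=t_k$ and $v_l^Tv_k\le2$. Otherwise $0\le v_l^Tv_k\le t_lt_k$. Hence (19) gives

$$0\le\eta_{lj}\le\sum_{j<k<N}\frac{4\nu_{k+1}}{\theta t_k^2\nu_j}\le\frac4\theta\sum_{j<k<N}\frac{\nu_k}{\nu_j}=O(t_j^2).$$

Similarly, $\|U_{j+1}\|/\nu_j\to0$.

For $1\le i,j\le N$, define

$$\Gamma_{ij}=\frac{\theta\,V_i\bullet Y_j}{\nu_i}=c_{i-1,j}-\sum_{l=i}^{N-1}\frac{\nu_{l+1}}{\nu_i}\,c_{lj}.\tag{23}$$

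By (19), each ratio in the sum is at most $t_i^2$. If $i<j$, then $\Gamma_{ji}$ contains none of the unknowns, and

$$\Gamma_{ji}=-1+2\cdot\mathbf 1_{j=i+1}+O(t_i^2+t_j^2).$$

The entry $\Gamma_{ij}$ contains $a_{j,i-1}$ with coefficient $2$. The only other unknowns in it are the $a_{jl}$ with $i\le l<j$.

For each $j$, set $a_{j,j-1}=N$. Then, for $i=j-1,j-2,\dots,1$ in turn, choose $a_{j,i-1}$ so that $\Gamma_{ij}=\Gamma_{ji}$ exactly. By induction, all the $a_{jl}$ stay bounded. Equation (23) then gives

$$a_{j,i-1}=\mathbf 1_{j=i+1}+O(t_i^2+t_j^2)\qquad(1\le i<j).\tag{24}$$

The matrix $\Gamma$ is now symmetric. Its diagonal entries tend to $2N-1$, and its off-diagonal entries tend to $\pm1$. By diagonal dominance, $\Gamma\succeq I$ for small $\epsilon$.

*Step 3: $X_j\succeq O$.* Write (21) as $X_j=BCB^T$, where the columns of $B$ are $u_j$, the $f_{g'}$ with $g'\ne g$, and the $e_{h'}$ with $h'\ne h$. The corresponding diagonal entries of $C$ are $\lambda_g$, $\lambda_{g'}$ and $\nu_j\beta_{h'}$, all positive.

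Each $l<j$ contributes one symmetric pair of off-diagonal entries. Divide the square of such an entry by the product of its two diagonal entries. In the three cases that define $E_{jl}$, the results are

$$\frac{\nu_j^2a_{jl}^2}{\nu_j\beta_{h'}\lambda_{g'}},\qquad\frac{\nu_j^2a_{jl}^2}{\nu_j\beta_{h'}\lambda_g},\qquad\frac{\nu_j^2a_{jl}^2}{t_j^2\lambda_g\lambda_{g'}}.$$

Each equals $a_{jl}^2\nu_j/\nu_l$, which tends to $0$. Thus $C$, scaled to have unit diagonal, tends to the identity. Hence $X_j\succeq O$ for small $\epsilon$.

*Step 4: the size of $Y_j$.* The only unbounded matrices $E_{jl}$ are those with $h'=h$, and they have norm $O(1/t_j)$. In that case $l$ belongs to an earlier round than $j$, which is a strictly longer round. So $l$ is not the last index of its round, and $t_{l+1}=t_j^3$. Also $j-l$ is at least the length of that round, which is at least $3$. By (24), $a_{jl}=O(t_j^2)$, and therefore $a_{jl}E_{jl}\to O$.

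It follows from (22) and (24) that $Y_j$ converges to a combination of the matrices $e\odot f$ belonging to the indices $j$, $j-1$ and $j-2$. The coefficients are $1$, $N$ and $1$, and the last term is absent for $j=1$. Thus $\lim\|Y_j\|^2\le2N^2+4$, and $\sum_j\|Y_j\|^2\le4N^3$ for small $\epsilon$.

*Step 5: the map $G$.* Define

$$G(Z)=\theta\sum_{i,j=1}^N(\Gamma^{-1})_{ij}\,(Y_j\bullet Z)\,Y_i.$$

Since $\Gamma\succeq I$, the map $G$ is self-adjoint and positive semidefinite, with norm at most $\theta\sum_j\|Y_j\|^2\le1/2$. By (23) and the symmetry of $\Gamma$,

$$G(V_k)=\nu_kY_k=\Lambda-U_{k+1}-X_k\qquad(1\le k\le N).$$

Finally, the matrix with entries $V_i\bullet G(V_j)=\nu_i\nu_j\Gamma_{ij}/\theta$ is nonsingular. So $G(V_1),\dots,G(V_N)$ are linearly independent. They lie in the span of the $N$ matrices $G(S_0),\dots,G(S_{N-1})$, which are therefore linearly independent as well. □
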